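\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}

\title{Linear Convergence without Strong Convexity under Strong Growth\\ and Zero Residuals, with a Cubic Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let a smooth convex function on $\R^P$ be the mean of non-negative, possibly non-convex losses that vanish at a solution, and let the gradient of each loss be at most $B$ times as long as the mean gradient. An iteration draws one loss at random and evaluates it, with its gradient, at one point. We prove that $O(BP^3\log(2P)\log(1/\eps))$ iterations give accuracy $\eps$ with constant probability, without strong convexity and for any number of losses. We also prove that every method of this kind needs $\Omega(BP^3\log(1/\eps))$ iterations in the worst case when $P\geq 8$, $B\geq2$ and $\eps\leq\exp(-CP^3)$. The fast method ignores the gradients. For polynomially small $\eps$, the same proofs determine, up to a factor of $\log P$, the complexity of smooth convex minimization from function values with bounded multiplicative noise.
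\end{abstract}

\section{Cutting Planes vs.\ Stochastic Gradients}

Our subject is the problem
\begin{equation}
\label{eq:problem}
\min_{x\in\R^P} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
in which the terms $f_i$ are differentiable and $N$ is very large. Only the mean $f$ has to be convex. Its gradient $f'$ is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x^*\|\leq R$. We call $x$ an \emph{$\eps$-solution} if
\[
f(x)-f(x^*)\leq \eps LR^2 .
\]

With exact gradients there are three classical bounds on the number of steps needed to find one. Gradient descent takes $O(1/\eps)$ steps and the accelerated gradient method takes $O(1/\sqrt{\eps})$ \citep{nesterov2004}. \emph{Cutting-plane} methods take $O(P\log(1/\eps))$ steps \citep{nemirovski1983}, which is a linear rate that needs no strong convexity. In all three cases a step reads all $N$ terms.

Under a strong growth condition, the first two bounds are also available to methods that read one random term per step. \citet{schmidt2013} proved this for gradient descent, and \citet{vaswani2019} proved it for the accelerated method. The price is a factor that depends only on the growth constant. The third bound does not transfer in this way. A gradient estimate can have a small relative error and still point to the wrong side of a thin sublevel set, so it does not give a valid cut.

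This paper supplies a stochastic version of the third bound for zero-residual problems and determines its price. The factor $P$ becomes $P^3$, up to the growth constant and one logarithm. At high accuracy, no method that evaluates one random term at one point per step can improve this exponent.

\section{Strong Growth and Zero Residuals}

We use the condition of \citet{solodov1998}, \citet{tseng1998} and \citet{schmidt2013},
\begin{equation}
\label{eq:sgc}
\|f_i'(x)\|\leq B\|f'(x)\|\qquad\text{for all $i$ and $x$.}
\end{equation}
It makes $x^*$ a stationary point of every term. We assume in addition that the terms are losses and that the model fits the data exactly,
\begin{equation}
\label{eq:zero}
f_i(x)\geq f_i(x^*)=0\qquad\text{for all $i$ and $x$.}
\end{equation}
In one \emph{iteration} a method chooses a point $x$, an index $i$ is drawn uniformly and independently of the past, and the method receives $i$, $f_i(x)$ and $f_i'(x)$. The method may be randomized, and it knows $P$, $B$, $L$, $R$ and $\eps$. Let $\mathcal K$ be the smallest number of iterations with which some method returns an $\eps$-solution with probability at least $2/3$ on every problem~\eqref{eq:problem} that satisfies~\eqref{eq:sgc} and~\eqref{eq:zero}, for every $N$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

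\begin{theorem}
\label{thm}
Let $0<\eps\leq1/2$.
\begin{enumerate}
\item[(a)] We have $\mathcal K\leq CBP^3\log(2P)\log(1/\eps)$, by a method that uses only the losses $f_i(x)$.
\item[(b)] If $P\geq8$, $B\geq2$ and $\eps\leq\exp(-CP^3)$, then $\mathcal K\geq cBP^3\log(1/\eps)$. For methods that use only the losses, the condition on $\eps$ can be relaxed to $\eps\leq P^{-C}$, and the terms can be taken to be convex quadratics.
\item[(c)] With $P$ replaced by $\bar P=P+\log\log(8/\eps)$, the bound in (a) is attained with $O(\bar P^2)$ arithmetic operations per iteration.
\item[(d)] Suppose that~\eqref{eq:sgc} is replaced by $\frac1N\sum_i\|f_i'(x)\|^2\leq\rho\|f'(x)\|^2$ with $\rho\geq4$. Then (a) holds with $\rho\log^2(2P)$ in place of $B$, and (b) holds with $\rho$ in place of $B$.
\end{enumerate}
\end{theorem}

We know of no earlier bound for this class that is independent of $N$ and polynomial in $P$ and $\log(1/\eps)$. The theorem does have limits. Its constants are far too large for practice, and the lower bound does not cover methods that choose their terms or evaluate a sampled term at several points. The lower bound against gradients also uses non-convex terms, which \citet{schmidt2013} allow. If the terms are convex, every non-zero $f_i'(x)$ is already a valid cut.

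The closest earlier work is in derivative-free convex optimization. With exact values, $O(P^2\log(2P)\log(1/\eps))$ evaluations suffice \citep{protasov1996}, and the exponent is optimal for deterministic methods on Lipschitz functions \citep{kerger2026}. With \emph{additive} noise, the methods of \citet{lattimore2023} and \citet{fokkema2024} use about $P^3/\eps^2$ evaluations. A recent preprint lowers this exponent \citep{cubic2027}, and \citet{rajaraman2026} prove a lower bound of order $P^{5/2}/\eps^2$ for small $\eps$. \emph{Multiplicative} noise has been studied for evolution strategies on spherical functions \citep{jebalia2011}. Our upper bound uses only the relative moments of the observed values, and our lower bound for losses uses observations $\xi f(x)$ with $\E\xi=1$ and $\xi\in[1/2,3/2]$. For such noise and general smooth convex $f$, the complexity is therefore $P^3\log(1/\eps)$ up to a factor of $\log P$, whenever $P\geq8$ and $\eps\leq P^{-C}$.

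Several of our tools come from this literature. Gaussian exploration with a curvature correction is used by \citet{lattimore2023} and \citet{fokkema2024}, continuous multiplicative weights by \citet{bubeck2017}, and cuts computed from a smoothed transform of the objective by \citet{lee2016}. The hidden linear map and the posterior Fisher matrix in Section~\ref{sec:values} are due to \citet{rajaraman2026}. They bound the trace of that matrix. We bound its log-determinant, and this gives the cubic exponent at every scale.

\section{Properties of the Sampled Losses}
\label{sec:losses}

Condition~\eqref{eq:sgc} concerns gradients, but it also controls values. The argument is the comparison along a gradient flow that is used to recover convex functions from their slopes \citep{boulmezaoud2018,perez2021}.

Let $h$ be differentiable with $\|h'\|\leq b\|f'\|$ everywhere. Along the flow $\dot x=-f'(x)$ we have
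\[
\Big|\frac{d}{dt}h(x(t))\Big|\leq b\|f'(x(t))\|^2=-b\,\frac{d}{dt}f(x(t)),
\]
so both $bf+h$ and $bf-h$ are non-increasing. The flow converges to a minimizer of $f$ \citep{bruck1975}. The set of minimizers is convex and $h'$ vanishes on it, so $h$ is constant there. Hence $|h(x)-h(x^*)|\leq bf(x)$ for every $x$.

Taking $h=f_i$ gives $0\leq f_i\leq Bf$. The loss $Y=f_i(x)$ seen in one iteration therefore satisfies
\begin{equation}
\label{eq:moments}
\E Y=f(x),\qquad \E Y^2\leq\beta f(x)^2,\qquad \E Y^4\leq\beta^3f(x)^4,
\end{equation}
with $\beta=B$. Under the condition of Theorem~\ref{thm}(d), take $h=\frac1N\sum_i\alpha_if_i$ with $\frac1N\sum_i\alpha_i^2=1$. By the Cauchy--Schwarz inequality we can use $b=\sqrt\rho$. Maximizing over $\alpha$ gives the first two relations in~\eqref{eq:moments} with $\beta=\rho$.

We will need to estimate bounded functions of $f(x)$. Fix $s>0$, put $v=f(x)/s$, and let $\varphi(v)$ be either $e^{-|v|}$ or $|v|e^{-|v|}$. For a tolerance $b\in(0,1/2)$ we construct an estimate $\hat\varphi$ with
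\begin{equation}
\label{eq:debias}
|\E\hat\varphi-\varphi(v)|\leq b,\qquad \E\hat\varphi^2\leq C,
\end{equation}
by the multilevel randomization of \citet{blanchet2015}. If $f(x)=0$ there is no noise, so assume $f(x)>0$.

Let $\bar Y_l$ be an average of $2^l\lceil\beta\rceil$ losses at $x$. For $l\geq1$, let $\bar Y'$ and $\bar Y''$ be the averages of its two halves, with relative errors $e'$ and $e''$, and set
\[
D_l=\varphi(\bar Y_l/s)-\tfrac12\varphi(\bar Y'/s)-\tfrac12\varphi(\bar Y''/s).
\]
The means $\E D_l=\E\varphi(\bar Y_l/s)-\E\varphi(\bar Y_{l-1}/s)$ telescope. On $[v/2,3v/2]$ we have $v|\varphi'|+v^2|\varphi''|\leq C$, and everywhere we have $|\varphi|\leq1$. Consequently
\[
|D_l|\leq C\min\{1,e'^2+e''^2\},\qquad |\E\varphi(\bar Y_l/s)-\varphi(v)|\leq C2^{-l/2}.
\]
Draw a level $l\geq1$ with probability $p_l$ and form $\varphi(\bar Y_0/s)+D_l/p_l$.

If all of~\eqref{eq:moments} holds, an average of $n\geq\beta$ losses has a relative error whose fourth moment is at most $16\beta^3/n^3+3\beta^2/n^2$. Thus $\E D_l^2\leq C4^{-l}$. The choice $p_l\propto2^{-3l/2}$ gives~\eqref{eq:debias} with no bias, using $C\beta$ iterations in expectation.

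If only the second moment is bounded, then $\E D_l^2\leq C2^{-l}$. Take $p_l\propto2^{-l}$ for $l\leq l_0=\lceil C\log(1/b)\rceil$. The bias is at most $b$, the variance is at most $Cl_0$, and the expected cost is at most $C\beta l_0$. An average of $l_0$ independent copies gives~\eqref{eq:debias} using $C\beta\log^2(1/b)$ iterations in expectation.

\section{A Random Cut}
\label{sec:cut}

We now build a random function that plays the role of a cutting plane. Rescale so that $L=R=1$, and put
\[
\sigma_0=\frac{c_0}{P\sqrt{\log(2P)}},\qquad \delta=\frac{\sigma_0}{60},\qquad r=\sqrt{2c_0\eps},
\]
where $c_0$ is a sufficiently small absolute constant. In the inequalities of this section and the next, $C$ and $O(\cdot)$ do not depend on $c_0$. By smoothness, $f\leq c_0\eps$ on the ball $\mathcal S$ of radius $r$ around $x^*$.

A cut is specified by a center $m$, an invertible matrix $A$ and a number $\nu\in[1/2,1]$. It is a function $q(a,u)$ of $0<a\leq1$ and $\|u\|\leq1$, where the pair $(a,u)$ represents the point $x=m+Au/a$. Write $F(y)=f(m+\sigma_0Ay)$. The cut is computed in four steps.
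\begin{enumerate}
\item Draw $500$ standard Gaussian vectors, and estimate $F$ at each one by averaging $\lceil10^6\beta\rceil$ losses. Let $s$ be the larger of $\eps$ and $200$ times the largest estimate.
\item Draw $t\in[1,t_0]$ with density proportional to $t^{-2}$, where $t_0=2000$. Set
\[
\sigma=t\sigma_0,\qquad \lambda=2\sigma P/\nu,\qquad V(y)=tF(ty)/s,\qquad \pi(y)=e^{-V(y)}.
\]
\item Draw a standard Gaussian vector $X$. Use~\eqref{eq:debias} with $b=c_0\sigma_0$ to obtain estimates $\hat\pi$ of $\pi(X)$ and $\hat\chi$ of $\pi(X)V(X)$.
\item With $w=1+\lambda\langle u,X\rangle$, return
\begin{equation}
\label{eq:q}
q(a,u)=a\sigma w\hat\chi+S\hat\pi,\qquad
S=\lambda\langle u,u-a\sigma X\rangle+w\big[a\sigma(\|X\|^2-P)-\langle u,X\rangle\big].
\end{equation}
\end{enumerate}
In expectation a cut costs $O(B)$ iterations, or $O(\rho\log^2(2P))$ in the setting of Theorem~\ref{thm}(d). Note that $\lambda\leq Cc_0/\sqrt{\log(2P)}$, so we may assume $\lambda\leq1$ and $\sigma P\leq1$. Then $w$ and $S$ have bounded second moments, and
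\begin{equation}
\label{eq:second}
\E\,q(a,u)^2\leq C.
\end{equation}

To find the mean of the cut, fix $s$ and $t$, evaluate all functions at $X$, and define
\[
D=\pi\,\big[a\sigma V+\langle V',u-a\sigma X\rangle\big].
\]
For the vector field $\Xi=w\,(u-a\sigma X)$ we have $S=\operatorname{div}\Xi-\langle X,\Xi\rangle$. Since $\pi V'=-\pi'$, Gaussian integration by parts gives
\begin{equation}
\label{eq:parts}
\E[wD]=\E[a\sigma w\pi V+S\pi]=\E\,q(a,u)+O(c_0\sigma_0).
\end{equation}

The convexity inequality for $V$ between $X$ and $u/(a\sigma)$ reads $V+\langle V',u/(a\sigma)-X\rangle\leq tf(x)/s$. Hence $D\leq\sigma tf(x)/\eps$, and for $x\in\mathcal S$ we get $\E[\max\{w,0\}D]\leq Cc_0\sigma_0$. For the negative part of $w$, the same integration by parts and the Cauchy--Schwarz inequality give
\[
\E[\min\{w,0\}D]=\E\big[\ind\{w<0\}(a\sigma w\pi V+S\pi)\big]\leq C\Pr(w<0)^{1/2}\leq Ce^{-1/(4\lambda^2)}.
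\]
The last exponential is at most $(2P)^{-c/c_0^2}$, which is at most $c_0\sigma_0$ for all $P$ once $c_0$ is small. After averaging over $s$ and $t$, we conclude that the cut hardly penalizes points near the solution:
\begin{equation}
\label{eq:valid}
\E\,q(a,u)\leq\delta\qquad\text{whenever } m+Au/a\in\mathcal S.
\end{equation}

\section{Progress Property}
\label{sec:progress}

Next we show that the cut does penalize a typical candidate point, unless its center is already an $\eps$-solution. Let $p$ be a distribution of pairs $(a,u)$ such that
\begin{equation}
\label{eq:position}
\bar a:=\E_p[a]\geq\tfrac12,\qquad \E_p[u]=0,\qquad \E_p[uu^\top]=\frac{\nu\bar a}{P}I.
\end{equation}
The vector $v=\E_p[au]$ satisfies $\|v\|^2\leq1/P$ by the Cauchy--Schwarz inequality. Our choice of $\lambda$ gives
\[
\E_p[wD]=\sigma\bar a\,\pi\,\big(V+\langle V',X\rangle\big)+\lambda\sigma\langle v,X\rangle\,\pi\,\big(V-\langle V',X\rangle\big).
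\]
After integration by parts, the mean over $X$ of the second term is
\[
\lambda\sigma\,\E\big[\langle v,X\rangle\,\pi\,(V+\|X\|^2-P-1)\big]=O(\lambda\sigma)=O(c_0\sigma_0).
\]
The first term is a derivative in $t$. Indeed $t\,\partial_tV=V+\langle V',X\rangle$, so the function
\[
\Gamma(t)=\E_X\exp(-tF(tX)/s)\in[0,1]
\]
satisfies $\E_X[\pi(V+\langle V',X\rangle)]=-t\Gamma'(t)$. We integrate against the density of $t$ and use~\eqref{eq:parts} to obtain
\begin{equation}
\label{eq:telescope}
\E\,\E_p[q]=\sigma_0\bar a\,\frac{t_0}{t_0-1}\,\E\big[\Gamma(1)-\Gamma(t_0)\big]+O(c_0\sigma_0).
\end{equation}
This is always at least $-2\sigma_0$.

Suppose now that $f(m)>\eps$. Let $M$ be the largest true value of $F$ at the $500$ points of the first step. By Chebyshev's inequality, all $500$ estimates have relative error at most $1/2$, except with probability $0.002$. For an independent Gaussian $X$, the two inequalities
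\begin{equation}
\label{eq:quantile}
\Pr(F(X)>M\mid M)\leq10^{-2},\qquad \Pr(F(X)\geq M\mid M)\geq10^{-5}
\end{equation}
fail with probability at most $0.99^{500}$ and $500\cdot10^{-5}$ respectively. So all three events hold with probability at least $0.98$. Fix an outcome of the first step in which they do.

By convexity and symmetry, $\Pr(F(X)\geq f(m))\geq1/2$. Hence $M\geq f(m)>\eps$ and $100M\leq s\leq300M$. The first inequality in~\eqref{eq:quantile} then gives
\[
\Gamma(1)\geq0.99\,e^{-0.01}\geq0.98.
\]
To bound $\Gamma(t_0)$, consider the convex set $Q=\{y:F(t_0y)<M\}$, and suppose that its Gaussian measure exceeds $3/4$. Then $Q$ contains the ball of radius $1/2$ around the origin, since otherwise it would lie in a half-space of measure less than $0.7$. The set $\{F<M\}=Q+(t_0-1)Q$ would thus contain the $(t_0-1)/2$-neighborhood of $Q$. By Gaussian concentration its complement would have measure at most $e^{-(t_0-1)^2/8}$, which contradicts~\eqref{eq:quantile}. So $Q$ has measure at most $3/4$, and
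\[
\Gamma(t_0)\leq3/4+e^{-t_0/300}\leq0.76.
\]
It follows that $\E[\Gamma(1)-\Gamma(t_0)]\geq0.98\cdot0.22-0.02>1/6$, and so~\eqref{eq:telescope} is at least $\sigma_0/15=4\delta$. The two cases combine into
\begin{equation}
\label{eq:progress}
\E\,\E_p[q]\geq4\delta-124\,\delta\,\ind\{f(m)\leq\eps\}.
\end{equation}

We record one more consequence for Section~\ref{sec:ellipsoid}. At $(a,u)=(1,0)$ we have $wD\geq-\sigma\pi(V+\langle V',X\rangle)$, because $V\geq0$. The same integral over $t$ gives
\begin{equation}
\label{eq:center}
\E\,q(1,0)\geq-2\sigma_0=-120\,\delta.
\end{equation}

\section{Linear Convergence for Convex Objectives}
\label{sec:upper}

To prove Theorem~\ref{thm}(a), we maintain a positive continuous density $p$ on the ball $\mathcal D$ of radius $2$ around the origin. We first check that any such density can be put in the position~\eqref{eq:position}. This is an M-estimate of location and scatter in the sense of \citet{maronna1976} and \citet{kent1991}.

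For $m\in\mathcal D$ and $\Sigma\succ0$, define
\[
a(x)=\big(1+(x-m)^\top\Sigma^{-1}(x-m)\big)^{-1/2},\qquad J(m,\Sigma)=\log\det\Sigma-4P\,\E_p\log a.
\]
Since $p$ is bounded, $\E_p\log\langle x-m,e\rangle^2\geq-C_p$ uniformly over $m$ and unit vectors $e$. Therefore
\[
J\geq\log\det\Sigma+2P\max\{0,-\log\lambda_{\min}(\Sigma)-C_p\},
\]
and $J$ tends to infinity, uniformly in $m$, as $\Sigma$ leaves the compact subsets of the positive-definite cone. A minimizing $\Sigma$ thus exists, and it solves
\[
\Sigma=\mathcal T(\Sigma):=2P\,\E_p\big[a^2(x-m)(x-m)^\top\big].
\]
The map $\mathcal T$ is monotone, and $\mathcal T(k\Sigma)\prec k\mathcal T(\Sigma)$ for $k>1$. If two solutions satisfy $\Sigma_1\preceq k\Sigma_2$ with $k>1$, applying $\mathcal T$ gives $\Sigma_1\prec k\Sigma_2$. So the least such $k$ is at most one, and by symmetry the solution is unique. It therefore depends continuously on $m$.

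By Brouwer's theorem, the map $m\mapsto\E_p[ax]/\E_p[a]$ has a fixed point in $\mathcal D$. At this point put $A=\Sigma^{1/2}$ and $u(x)=a(x)A^{-1}(x-m)$. Then $\E_p[u]=0$ and $\E_p[uu^\top]=I/(2P)$. Since $a^2+\|u\|^2=1$, we also have $\bar a\geq\E_p[a^2]=1/2$. This is~\eqref{eq:position} with $\nu=1/(2\bar a)$.

The method starts from the uniform density $p_0$. At step $k$ it finds $m_k$, $A_k$ and $\nu_k$ as above, computes the cut $q_k(x)=q(a(x),u(x))$, and sets
\[
p_{k+1}(x)\ \propto\ p_k(x)\big(1-\eta q_k(x)+\eta^2q_k(x)^2\big).
\]
Let $\Psi_k$ be the average of $\log p_k$ over $\mathcal S$. Jensen's inequality gives $\Psi_k-\Psi_0\leq P\log(2/r)$.

For every real $z$ we have $\log(1-z+z^2)\geq-z-z^2$. The logarithm of the normalizing constant is at most $\E_{p_k}[-\eta q_k+\eta^2q_k^2]$. Hence~\eqref{eq:second}, \eqref{eq:valid} and~\eqref{eq:progress} give
\[
\E[\Psi_{k+1}-\Psi_k]\geq\eta\delta\big(3-124\Pr(f(m_k)\leq\eps)\big)-C\eta^2.
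\]
Choose $\eta=\delta/C$ and sum over $K=\lceil P\log(2/r)/(\eta\delta)\rceil$ steps. We obtain
\[
\frac1K\sum_{k<K}\Pr(f(m_k)\leq\eps)\geq\frac1{124},\qquad K=O\big(P^3\log(2P)\log(1/\eps)\big).
\]

A center chosen uniformly at random is thus an $\eps$-solution with constant probability. We repeat the run a constant number of times, estimate $f$ at each candidate to relative error $1/2$ with $O(\beta)$ losses, and keep the candidate with the smallest estimate. It is a $3\eps$-solution with probability at least $0.9$. Finally, we replace $\eps$ by $\eps/3$ and abort if the number of iterations exceeds ten times our bound on its mean. This proves Theorem~\ref{thm}(a) and the upper bound in (d).

\section{An Ellipsoid Version}
\label{sec:ellipsoid}

The density $p_k$ is expensive to work with, so we now replace it by an ellipsoid and prove Theorem~\ref{thm}(c). We choose a large constant $C_1$, then a small constant $c_1$, and then a large constant $C_2$. By adding variables on which $f$ does not depend, we may assume $P\geq C_2\log\log(8/\eps)$.

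The method keeps an ellipsoid $\{m+Au:\|u\|\leq1\}$, starting from the ball of radius $4$. It computes a cut with $\nu=1$, but resets $\hat\pi=\hat\chi=0$ if $|\hat\pi|+|\hat\chi|>C_1/\delta$ or $\|X\|^2>2P$. A reset has probability at most $C\delta^2/C_1^2+e^{-cP}$. By~\eqref{eq:second} and the Cauchy--Schwarz inequality, resets change $\E\,q(1,u)$ by at most $\delta/2$. Formula~\eqref{eq:q} shows that
\[
\tilde q(u):=q(1,u)-\tfrac52\delta=\alpha+\langle g,u\rangle+u^\top Hu,\qquad H=\hat\pi\lambda(I-XX^\top),
\]
is a quadratic. Apply~\eqref{eq:valid} and~\eqref{eq:center}, and apply~\eqref{eq:progress} with $a=1$ and $u$ uniform on the sphere. This gives
\begin{equation}
\label{eq:means}
\E\,\tilde q(u)\leq-\delta,\qquad \E\alpha\geq-123\,\delta,\qquad \E\Big[\alpha+\frac{\tr H}{P}\Big]\geq\delta-124\,\delta\,\ind\{f(m)\leq\eps\},
\end{equation}
where the first bound requires $\|u\|\leq1$ and $m+Au\in\mathcal S$. The variable $Z=1+|\hat\pi|+|\hat\chi|$ satisfies $Z\leq C/\delta$ and $\E[Z^2\mid X]\leq C$. For $\|u\|\leq1$ we have
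\[
|\alpha|\leq CZ,\quad \|g\|\leq CZ\sqrt P,\quad \|H\|_F\leq CZP,\quad |\tilde q(u)|\leq CZ\min\{P,1+\langle u,X\rangle^2\}.
\]

Let $\eta=c_1\delta/P$, so that $\eta ZP\leq Cc_1$. The next ellipsoid is $\{m+Au:\|u\|^2+\eta\tilde q(u)\leq1\}$. Completing the square puts this constraint in the form $(u-u_0)^\top(I+\eta H)(u-u_0)\leq\kappa$, where
\[
\kappa=1-\eta\alpha+\tfrac14\eta^2g^\top(I+\eta H)^{-1}g .
\]
Here $\|\eta H\|\leq1/2$ and $|\kappa-1|\leq C\eta Z\leq1/2$. Since $H$ is a multiple of the identity plus a matrix of rank one, the update takes $O(P^2)$ operations.

The logarithm of the volume changes by
\[
\frac P2\log\kappa-\frac12\log\det(I+\eta H)\leq-\frac{\eta P}2\Big(\alpha+\frac{\tr H}P\Big)+C\eta^2P^2Z^2 .
\]
This change is always at least $-P$. By~\eqref{eq:means}, its conditional mean is at most
\begin{equation}
\label{eq:volume}
-\tfrac14c_1\delta^2\big(1-C\,\ind\{f(m)\leq\eps\}\big).
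\end{equation}

Now fix a point of $\mathcal S$ that lies in the current ellipsoid, and let $\omega=1-\|u\|^2$ be its slack. Initially $\omega\geq3/4$. The next slack is $(\omega-\eta\tilde q(u))/\kappa$, so the increment $\Delta$ satisfies
\[
\Delta=\eta\big(\omega\alpha-\tilde q(u)\big)+O(\eta^2PZ^2),\qquad |\Delta|\leq C\eta Z\min\{P,1+\langle u,X\rangle^2\}.
\]
For small $c_1$ we get $|\Delta|\leq10^{-3}$ and $P|\Delta|\leq(1+\langle u,X\rangle^2)/4$. If $\omega\leq1/500$, then~\eqref{eq:means} gives $\E\Delta\geq\eta\delta/2$, and so
\[
\E e^{-P\Delta}\leq1-P\,\E\Delta+P^2\,\E\big[\Delta^2e^{P|\Delta|}\big]\leq1-\tfrac12c_1\delta^2+Cc_1^2\delta^2\leq1.
\]
If $\omega>1/500$, the next slack is at least $10^{-3}$. In both cases the mean of $e^{-P\omega}$ grows by at most $e^{-P/1000}$ in one step. The point therefore leaves the ellipsoid within $K$ steps with probability at most $(K+1)e^{-P/1000}$.

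Take $K=\lceil16P(1+\log(4/r))/(c_1\delta^2)\rceil$. Let $\tau$ be the first time at which one of the $2P$ points $x^*\pm re_j$ is outside, or $K$ if that is earlier. Our assumption on $P$ and a union bound give $\E\tau\geq K/2$. By symmetry, the smallest ellipsoid containing these points is $\mathcal S$. Up to time $\tau$ the logarithm of the volume thus falls by at most $P\log(4/r)+P$. Comparing this with~\eqref{eq:volume} gives
\[
\E\tau-C\,\E\,\#\{k<\tau:f(m_k)\leq\eps\}\leq K/4.
\]
In expectation a constant fraction of the centers are $\eps$-solutions, and we finish as in Section~\ref{sec:upper}.

\section{Lower Bound for Sampled Losses}
\label{sec:values}

We turn to Theorem~\ref{thm}(b), and discard the local notation of the preceding sections. Put
\[
d=\lfloor P/2\rfloor-1\geq3,\qquad \frac1\gamma=\lfloor\eps^{-1/14}\rfloor,\qquad T=\lfloor c_2d^3\log(1/\gamma)\rfloor,
\]
with $c_2$ a small constant. The condition $\eps\leq P^{-C}$ lets us assume that $\gamma d^{10}$ is below any fixed constant.

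Let $W$ be a $d\times d$ matrix with independent $N(0,1/d)$ entries, and let $b$ be an independent uniform unit vector. For $u,w\in\R^d$ define
\[
g(u,w)=\|w-Wu\|^2+\gamma^2\|u-b\|^2 .
\]
Let $\ell(g)$ be either $g$ or $\sqrt{1+g}-1$. In both cases $\log\ell(g)$ is a $1$-Lipschitz function of $\log g$. A query $(u_t,w_t)$ is answered by $\xi_t\,\ell(g(u_t,w_t))$, where the $\xi_t$ are independent with density $2\cos^2(\pi(\xi-1))$ on $[1/2,3/2]$. Call a query \emph{successful} if $g\leq\gamma^2/4$. We will show that every method satisfies
\begin{equation}
\label{eq:claim}
\Pr(\text{one of the first $T$ queries is successful})\leq1/5.
\end{equation}

We may fix the internal randomness of the method. We may also replace $g$ by $\bar g=\max\{g,\gamma^2/4\}$ in the answers, since this changes nothing before the first success. Write $r_t=w_t-Wu_t$ and $z_t=u_t/\|r_t\|$, with $z_t=0$ if $u_t=0$.

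\paragraph{Information about $W$.}
Condition on $b$, and let $\mathcal F_t$ be the history after $t$ answers. The logarithm of an answer is $\phi_t(W)+\log\xi_t$, where $\phi_t=\log\ell(\bar g(u_t,w_t))$. This function is Lipschitz in $W$, and its gradient is $2r_tu_t^\top/\bar g$ times a number in $[-1,1]$. Hence
\[
(\nabla\phi_t)^\top\nabla\phi_t\preceq4z_tz_t^\top.
\]
The density $\mu$ of $\log\xi_t$ is continuously differentiable, has compact support, and has finite Fisher information $I_0$. Let $S_t\in\R^{d\times d}$ be the gradient of the logarithm of the posterior density of $W$ given $\mathcal F_t$, evaluated at $W$. By Bayes' rule,
\[
S_0=-dW,\qquad S_t=S_{t-1}-\frac{\mu'}{\mu}(\log\xi_t)\,\nabla\phi_t .
\]
The increment has mean zero given $W$ and $\mathcal F_{t-1}$. The matrices
\[
K_t=d^2I+\E\Big[S_t^\top S_t+\sum_{j\leq t}z_jz_j^\top\,\Big|\,\mathcal F_t\Big]
\]
therefore satisfy $K_0=2d^2I$ and
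\begin{equation}
\label{eq:fisher}
\E[K_t\mid\mathcal F_{t-1}]\preceq K_{t-1}+(4I_0+1)\,\E[z_tz_t^\top\mid\mathcal F_{t-1}].
\end{equation}

We bound the last term by a form of Hardy's inequality. Condition on $\mathcal F_{t-1}$, suppose $u_t\neq0$, and let $v=K_{t-1}^{-1}u_t/(u_t^\top K_{t-1}^{-1}u_t)$, so that $\langle v,u_t\rangle=1$. For $\iota>0$, the vector field $W\mapsto r_tv^\top/(\|r_t\|^2+\iota)$ has divergence at most $-(d-2)/(\|r_t\|^2+\iota)$. The posterior density is Lipschitz, and it and its gradient have Gaussian tails. We can thus integrate by parts:
\[
(d-2)\,\E\frac1{\|r_t\|^2+\iota}\leq\E\frac{r_t^\top S_{t-1}v}{\|r_t\|^2+\iota}\leq\big(v^\top K_{t-1}v\big)^{1/2}\Big(\E\frac1{\|r_t\|^2+\iota}\Big)^{1/2}.
\]
Since $v^\top K_{t-1}v=1/(u_t^\top K_{t-1}^{-1}u_t)$, letting $\iota\to0$ gives
\[
\E\big[z_t^\top K_{t-1}^{-1}z_t\mid\mathcal F_{t-1}\big]\leq\frac1{(d-2)^2}.
\]
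By induction, each $K_t$ is finite almost surely. By~\eqref{eq:fisher} and the concavity of $\log\det$, each query raises $\E\log\det K_t$ by at most $C/d^2$. One more use of concavity gives
\begin{equation}
\label{eq:logdet}
\E\log\det\Big(I+d^{-2}\sum_{t\leq T}z_tz_t^\top\Big)\leq\E\log\det(d^{-2}K_T)\leq d\log2+\frac{CT}{d^2}.
\end{equation}

\paragraph{The explored subspace.}
Let $E_0=\{0\}$. Put $E_t=E_{t-1}+\R u_t$ if $\dist(u_t,E_{t-1})>d\gamma^{-1/2}\|r_t\|$, and $E_t=E_{t-1}$ otherwise. In both cases
\begin{equation}
\label{eq:near}
\dist(u_t,E_t)\leq d\gamma^{-1/2}\|r_t\|.
\end{equation}
The vectors $z_t/d$ from the steps at which the subspace grows have Gram determinant at least $\gamma^{-\dim E_T}$. This is a lower bound on the first determinant in~\eqref{eq:logdet}. For small $c_2$ and $\gamma$ we obtain $\E\dim E_T\leq d/400$, and so
\begin{equation}
\label{eq:dim}
\Pr(\dim E_T>d/20)\leq1/20.
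\end{equation}

\paragraph{Information about $b$.}
Let $\Pi_t$ be the orthogonal projection onto $E_t$. Consider a second experiment, in which $\|u_t-b\|^2$ is replaced inside $\bar g$ by the non-negative number $\|u_t\|^2+1-2\langle\Pi_tu_t,b\rangle$. Both versions of $\bar g$ are at least $\max\{\|r_t\|^2,\gamma^2/4\}\geq\gamma\|r_t\|/2$. By~\eqref{eq:near} they differ by at most $2d\gamma^{3/2}\|r_t\|$, so their logarithms differ by at most $4d\sqrt\gamma$. The joint laws of $W$, $b$ and the history in the two experiments are thus within total variation distance $CTd\sqrt\gamma\leq1/20$.

In the second experiment, fix $W$ and the $\xi_t$. The run depends on $b$ only through its coordinates in an orthonormal basis of $E_T$, and each basis vector is determined by the preceding coordinates. Complete this basis to a basis of $\R^d$ at the end of the run. By rotation invariance, every coordinate of $b$ has mean square $1/d$. Markov's inequality gives
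\[
\Pr\big(\dim E_T\leq d/20\ \text{ and }\ \|\Pi_Tb\|^2\geq1/2\big)\leq1/10.
\]
A successful query has $\|r_t\|\leq\gamma/2$ and $\|u_t-b\|\leq1/2$. By~\eqref{eq:near} it forces $\dist(b,E_T)\leq0.7$, and hence $\|\Pi_Tb\|^2\geq1/2$. Together with~\eqref{eq:dim}, this bounds the probability of success in the first experiment by $1/20+1/20+1/10$, which is~\eqref{eq:claim}.

\paragraph{Passing to a finite sum.}
Take $f=g$, ignoring the unused coordinates, and let $F=\xi g$ be a random term. It has three properties:
\begin{equation}
\label{eq:term}
F\geq F(x^*)=0,\qquad \|F'\|\leq2\|f'\|,\qquad 2f-F\text{ has the same law as }F\text{ given }f.
\end{equation}
Draw $100T^2$ independent copies of $F$ and pair each with its reflection $2f-F$. Multiply all of them by $k=\lfloor B/2\rfloor$, and add $k-1$ zero functions for each one. These terms have mean exactly $f$, and they satisfy~\eqref{eq:sgc} and~\eqref{eq:zero}.

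Since $\E\|W\|\leq2$, the event $\|W\|\leq40$ has probability at least $0.95$. On this event we can take $L,R\leq C$. Then $\eps LR^2<\ell(\gamma^2/4)$, so every $\eps$-solution is successful.

Consider a method with at most $kT/200$ iterations. Except with probability $0.01$, it draws fewer than $T$ non-zero terms, all from different pairs. These terms are independent copies of $F$. Counting the output as one more query, we can apply~\eqref{eq:claim}. Given $\|W\|\leq40$, the method succeeds with probability less than $1/3$, so the same is true on some fixed instance. This proves Theorem~\ref{thm}(b) for methods that use only the losses.

The same terms satisfy $\frac1N\sum_i\|f_i'\|^2\leq4k\|f'\|^2$. For part (d) we take $k=\lfloor\rho/4\rfloor$.

\section{Lower Bound for Losses and Gradients}

It remains to make the gradients useless. We add a convex function of two new variables that has tiny values and huge gradients. The noise in the losses hides its values, and the noise permitted by its gradients hides the gradient of $g$. From now on $\ell(g)=\sqrt{1+g}-1$. This is a convex function of $(u,w)$, and its gradient and Hessian are bounded by $C$ when $\|W\|\leq40$. The condition $\eps\leq\exp(-CP^3)$ ensures that $\log(1/\gamma)\geq P^3$ and
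\begin{equation}
\label{eq:budget}
T\leq\tfrac1{10}\log^2(1/\gamma).
\end{equation}

\paragraph{The objective.}
Divide the line into cells $I_j=[j\gamma,(j+1)\gamma)$, $j\in\mathbb Z$. Let $j^*$ be uniform on $\{0,\dots,1/\gamma-1\}$, and let $y^*$ be the midpoint of $I_{j^*}$. Let the numbers $\theta_j$ be uniform on $[0,1]$. All these variables are independent of each other and of $(W,b)$. Fix a smooth non-decreasing function $\varsigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and define
\[
\psi(y)=\gamma^3\big[\theta_j+(\theta_{j+1}-\theta_j)\,\varsigma(y/\gamma-j)\big]\qquad\text{for }y\in I_j.
\]
This function is smooth, with $|\psi'|\leq1/4$ and $|\psi''|\leq1/2$. Let $H_\tau(z)=\max_{|s|\leq1}(sz-\tau s^2/2)$ be the Huber function, and set
\[
\varrho=v/\gamma-\psi(y),\qquad G(y,v)=y^2/4+H_{\gamma/4}(y-y^*)+H_{\gamma^4}(\varrho)-G_0,
\]
where the constant $G_0\in[0,1/4]$ makes $\min G=0$.

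For each $|s|\leq1$ the function $y^2/4+s\varrho$ is convex, so $G$ is convex. Its gradient is $C\gamma^{-6}$-Lipschitz, and
\begin{equation}
\label{eq:slopes}
|\partial_vG|=1/\gamma\ \text{ if }|\varrho|\geq\gamma^4,\qquad |\partial_yG|\geq1/4\ \text{ if }|y-y^*|\geq\gamma/4.
\end{equation}
Write a point of $\R^P$ as $x=(u,w,\gamma^4y,\gamma^4v)$, with one unused coordinate if $P$ is odd, and let
\[
f(x)=\ell(g(u,w))+\gamma^3G(y,v),\qquad\text{so that}\qquad f'(x)=\big(\nabla\ell(g),\ \gamma^{-1}G'(y,v)\big).
\]
If $\|W\|\leq40$ we can take $L=C\gamma^{-11}$ and $R=C$. Then $\eps LR^2\leq C\gamma^3<\ell(\gamma^2/4)$, so every $\eps$-solution is again successful.

\paragraph{The terms.}
Define the amplitudes
\[
\chi_1(x)=\gamma^{-2}\,\varsigma\big(|\varrho|/\gamma^4-1\big),\qquad \chi_2(x)=\gamma^{-1}\,\varsigma\big(4|y-y^*|/\gamma-1\big).
\]
They are smooth, with gradients bounded by $C\gamma^{-11}$. Draw $\xi$ as before, two vectors $\zeta_1,\zeta_2$ uniformly from the cube $[-1,1]^P/(32\sqrt P)$, and two phases $\alpha_1,\alpha_2$ uniformly from $[0,2\pi)$, all independently. The random term is
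\[
F(x)=\xi\,\ell(g)+\gamma^3G+\gamma^{12}\sum_{k=1}^2\chi_k\sin\vartheta_k,\qquad \vartheta_k=\gamma^{-12}\langle\zeta_k,x\rangle+\alpha_k,
\]
and its gradient is
\begin{equation}
\label{eq:grad}
F'(x)=\big(\xi\nabla\ell(g),\ \gamma^{-1}G'\big)+\sum_{k=1}^2\big(\chi_k\cos\vartheta_k\,\zeta_k+\gamma^{12}\sin\vartheta_k\,\chi_k'\big).
\end{equation}

We check~\eqref{eq:term}. By~\eqref{eq:slopes}, $\|f'\|\geq\gamma^{-2}$ on the support of $\chi_1$, and $\|f'\|\geq\gamma^{-1}/4$ on the support of $\chi_2$. The sum in~\eqref{eq:grad} therefore has norm at most $\|f'\|/2$, which gives $\|F'\|\leq2\|f'\|$. On both supports $\|G'\|\geq1/4$, so $\gamma^3G\geq c\gamma^9$ there by smoothness. This exceeds the oscillating part of $F$, which is at most $2\gamma^{10}$ in absolute value. Hence $F\geq0$. The minimizer lies outside both supports, so $F(x^*)=0$. Finally, replacing $\xi$ by $2-\xi$ and adding $\pi$ to both phases turns $F$ into $2f-F$.

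\paragraph{A reduced oracle.}
Call a query a \emph{hit} if $|\varrho|<2\gamma^4$. The reduced oracle returns $\xi\ell(g)$ and reports whether the query is a hit. If it is not, the oracle also returns the sign of $\varrho$. If it is a hit with $y\in I_j$, the oracle returns $\theta_j$, $\theta_{j+1}$ and the sign of $j-j^*$.

Suppose that $\|W\|\leq40$ and that the query is neither successful nor a hit in $I_{j^*}$. We claim that $(F(x),F'(x))$ can be simulated from the reduced answer, up to total variation distance $C\sqrt{P\gamma}$. At a fixed $x$, the angles $\vartheta_1,\vartheta_2$ are uniform modulo $2\pi$, and they are independent of each other and of $(\xi,\zeta_1,\zeta_2)$. We condition on them.
\begin{itemize}
\item If the query is not a hit, then $\chi_1=\gamma^{-2}$. The gradient~\eqref{eq:grad} differs from
\[
\big(0,\ \gamma^{-1}y/2,\ \gamma^{-2}\operatorname{sign}\varrho\big)+\gamma^{-2}\cos\vartheta_1\,\zeta_1
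\]
by a vector of norm at most $C/\gamma$ that does not depend on $\zeta_1$. We use the displayed vector.
\item If the query is a hit outside $I_{j^*}$, then $\chi_2=\gamma^{-1}$ and $\chi_2'=0$. The reduced answer determines $G'$, $\chi_1$ and $\chi_1'$. We use~\eqref{eq:grad} without the block $\xi\nabla\ell(g)$, which has norm at most $C$ and does not depend on $\zeta_2$.
\end{itemize}
In either case the omitted vector amounts to shifting one $\zeta_k$ by at most $C\gamma/|\cos\vartheta_k|$. Averaged over the angle, the cost in total variation is at most
\[
\E\min\{1,CP\gamma/|\cos\vartheta_k|\}\leq C\sqrt{P\gamma}.
\]
The simulated gradient no longer depends on $\xi$. The loss is
\[
F(x)=\xi\ell(g)+\gamma^3\big(y^2/4+|y|+|v|/\gamma\big)+O(\gamma^3),
\]
with a remainder that does not depend on $\xi$. Since $\ell(g)\geq\gamma^2/10$, dropping the remainder amounts to shifting $\xi$ by $O(\gamma)$, at a further cost of $O(\gamma)$. This proves the claim.

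\paragraph{Hits in the special cell are unlikely.}
Run the method with simulated answers, and stop it at the first hit in $I_{j^*}$. Fix all randomness except $\theta$ and $j^*$. Call a hit in $I_j$ \emph{new} if no earlier hit lies in $I_{j-1}\cup I_j\cup I_{j+1}$, and let $n=\lfloor\frac12\log(1/\gamma)\rfloor$.

First fix $j^*$ and a word in $\{+,-,\text{hit}\}^T$. Feed this word to the simulation whether or not it is true, and supply the true $\theta_j$, $\theta_{j+1}$ and sign of $j-j^*$ at each claimed hit. At a claimed new hit, $\theta_j$ and $\theta_{j+1}$ have not yet been read. Given all that has been read, $\psi(y)/\gamma^3$ is a convex combination of two independent uniform variables, so its density is at most $2$. The claimed hit is then true with probability at most $8\gamma$. A union bound over the words shows that the actual run has $n$ or more new hits with probability at most $3^T(8\gamma)^n$.

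Next fix $\theta$. Until the run stops, the sign of $j-j^*$ at a hit that is not new equals the sign at an earlier hit in the same or an adjacent cell. A run with fewer than $n$ new hits is thus determined, up to and including its last query, by a string of $n$ signs. These strings lead to queries in at most $2^nT$ cells, and this set of cells does not depend on $j^*$. It contains $I_{j^*}$ with probability at most $2^nT\gamma$.

\paragraph{Combining the bounds.}
With the reduced oracle, $\theta$ and $j^*$ can be regarded as internal randomness of the method, so~\eqref{eq:claim} applies. Couple the true and simulated runs until the first success or the first hit in $I_{j^*}$. The probability that $\|W\|\leq40$ and the true run succeeds within $T$ queries is then at most
\[
\frac15+3^T(8\gamma)^n+2^nT\gamma+CT\sqrt{P\gamma}\ \leq\ \frac14,
\]
where we used~\eqref{eq:budget}. The passage to a finite sum in Section~\ref{sec:values} now applies without change, and gives
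\[
\mathcal K\geq cBP^3\log(1/\eps).
\]
This completes the proof of Theorem~\ref{thm}(b), and the choice $k=\lfloor\rho/4\rfloor$ completes the proof of (d).

The construction also shows why our method has to use the losses. If they are withheld, the reduced oracle reveals nothing about $(W,b)$. A successful query needs $\|u\|\geq1/2$ and $\|w-Wu\|\leq\gamma/2$, so each query succeeds with probability at most $C\gamma\sqrt d$. The argument then applies to every $T$ allowed by~\eqref{eq:budget}. For fixed $P\geq8$ and $B\geq2$, a method that sees only the sampled gradients needs $\Omega(\log^2(1/\eps))$ iterations as $\eps\to0$, so it has no linear rate on this class.

\end{document}
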